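# How many oracle calls do tolls need? A dichotomy and near-tight bounds for single commodity networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A toll setter knows a network and an acyclic target flow from one source to one sink, but learns the users' valuations of time only from an oracle that returns one quantile per call. Fleischer showed that $m+1$ calls yield optimal tolls in series parallel graphs with $m$ edges. We ask how many calls an arbitrary given instance needs. The answer is governed by one integer $\kappa$, the number of boundaries between groups of users that move when the valuations change.

If $\kappa=0$, the routes can be chosen independently of the valuations, and $m-n+1$ calls give exact tolls on $n$ nodes. If $\kappa>0$, no finite number of calls suffices. The two cases can be told apart in polynomial time. In the second case, fix the instance and let the permitted average regret tend to zero. The best deterministic algorithm then makes at most $32\kappa$ and at least $\Omega(\kappa/\log m)$ calls per bit of accuracy. The lower bound improves to $\kappa/8$ when $\kappa\ge 2m$. These bounds count calls, not running time.

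The largest possible $\kappa$ is $m^{\Theta(\log m)}$. An acyclic graph has $\kappa=0$ for all flows and latencies exactly when contracting its idle edges makes it series parallel.

*Keywords:* Selfish routing; Edge pricing; Query complexity; Flow decomposition

## 1. Introduction

One unit of traffic crosses a directed graph from $s$ to $t$. The users form the interval $[0,1]$, and user $a$ chooses a route that minimizes $\alpha(a)$ times its latency plus its toll. The function $\alpha$ is nondecreasing, and we scale it to take values in $[0,1]$. Edge tolls are *optimal* if they make a prescribed acyclic flow $f$, such as the flow of least average latency, a Nash flow.

Optimal tolls exist [4,11], and for finitely many user types they solve a linear program [12,16,20]. For a continuum of types there are iterative methods for tolls [6] and for equilibria [1,17]. Fleischer [11] considered the case in which $\alpha$ is given by an oracle that returns $\alpha(a)$ on input $a$. In series parallel graphs she determined every user's route without consulting $\alpha$, and then found optimal tolls with $m+1$ calls. She also gave a four node graph in which the routes do depend on $\alpha$.

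That example defeats one algorithm, but it does not say how much must be learned about $\alpha$. So we ask: given the graph, the flow and the latencies, how many calls are needed?

Under optimal tolls, users sort themselves by latency. Call a point of $[0,1]$ at which the latency changes a *threshold*. Let $\kappa$ be the least number such that, outside one fixed finite set, every continuous strictly increasing $\alpha$ has at most $\kappa$ thresholds.

We show that there are only two kinds of instances. If $\kappa=0$, then one assignment of routes serves every $\alpha$, and $m-n+1$ calls fixed in advance give optimal tolls. If $\kappa>0$, no algorithm finds optimal tolls for every $\alpha$, even if it is adaptive and may make any finite number of calls. Thus the independence of routes from valuations, which Fleischer used as a tool, is necessary for her conclusion. We can test it in polynomial time, and her four node graph is the only obstruction to having it for all flows and latencies.

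When $\kappa>0$ we settle for tolls under which the average user is within $\varepsilon$ of a best response. For a fixed instance and $\varepsilon\to0$, we find such tolls with $(32\kappa+o(1))\log(1/\varepsilon)$ calls. On every instance this is within a factor $O(\log m)$ of the best deterministic algorithm. If $\kappa\ge2m$, it is within an absolute constant factor of the best randomized one.

We reduce the problem to separable convex minimization, using cumulative flows as variables in the manner of Leurent [17]. The closest general tools are the scaling method of Hochbaum and Shanthikumar [15] and the method of Dong et al. [7], whose number of oracle calls per bit is nearly linear in the number of variables. Here there is a variable for each route latency, so there may be exponentially many. Our algorithm pays, to leading order, only for the thresholds that move, without knowing in advance which they are. Bhaskar et al. [2] also count queries for toll setting, but their oracle returns equilibria and their latencies are unknown.

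## 2. Preliminaries

An *instance* consists of a graph $G$ with $n$ nodes and $m$ edges, an acyclic $s$–$t$ flow $f$ of value 1, and the latencies $l_e\ge0$ of the edges under $f$. Edges without flow can be closed by a large toll, so we delete them. Then $G$ is acyclic, and each edge lies on an $s$–$t$ path, or *route*. Logarithms have base 2. In estimates involving $\varepsilon$, the constants hidden in $O(\cdot)$ may depend on the instance, but not on $\alpha$.

A *valuation* is a nondecreasing function $\alpha:[0,1]\to[0,1]$. It is *regular* if it is continuous and strictly increasing. An *assignment* is a measurable map $\gamma$ from users to routes whose edge loads are $f$. For tolls $\tau$, let $\Phi_\tau(v)=\min_P\,(v\,l(P)+\tau(P))$. The *error* of $\tau$ is the least average regret of an assignment:

$$\operatorname{err}_\alpha(\tau)=\min_\gamma\int_0^1\big[\alpha(a)\,l(\gamma(a))+\tau(\gamma(a))-\Phi_\tau(\alpha(a))\big]\,da .$$

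Tolls are optimal if their error is 0, and *$\varepsilon$-optimal* if it is at most $\varepsilon$. Let $Q(\varepsilon)$ be the least worst-case number of calls with which a deterministic algorithm, knowing the instance, finds $\varepsilon$-optimal tolls for every valuation.

Number the nodes in topological order. Adding $K(j-i)$ to the toll of each edge $(i,j)$ changes all route tolls equally. So tolls can always be made nonnegative without changing their error.

Let $L_0>\dots>L_N$ be the distinct latencies of routes. We assume $N\ge1$, since otherwise zero tolls are optimal. Put $\Delta_j=L_{j-1}-L_j$, $\Delta=\min_j\Delta_j$ and $L=\sum_j\Delta_j$. The *profile* of a path decomposition of $f$ is the vector $x\in[0,1]^N$ in which $x_j$ is the volume on routes of latency greater than $L_j$. The profiles form a polytope $X$. On $X$ we have $x_1\le\dots\le x_N$, and $\sum_j\Delta_jx_j=l\cdot f-L_N$ is constant.

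Let $A(a)=\int_0^a\alpha$. For a given decomposition, $\int\alpha\, l(\gamma)$ is least when the slower routes go to the earlier users. Its value is then

$$C_\alpha(x)=L_NA(1)+\sum_j\Delta_jA(x_j).$$

A profile is *optimal* if it minimizes $C_\alpha$ on $X$. We have

$$\operatorname{err}_\alpha(\tau)=\min_XC_\alpha-D_\alpha(\tau),\qquad\text{where } D_\alpha(\tau)=\int_0^1\Phi_\tau(\alpha(a))\,da-\tau\cdot f .$$

Changing $\alpha$ by $\eta$ in the $L^1$ norm changes the error by at most $2L_0\eta$.

We replace tolls by *prices* $p\in[0,1]^N$. Write $\langle x,p\rangle=\sum_j\Delta_jx_jp_j$ and $h(p)=\min_{x\in X}\langle x,p\rangle$. A pair $(x,p)$ with $x\in X$ is *complementary* if $\langle x,p\rangle=h(p)$. Any two complementary pairs satisfy

$$\langle x-x',\,p-p'\rangle\le0. \tag{1}$$

Let $A^*(v)=\int_0^1(v-\alpha)^+$, and define

$$g_\alpha(a,v)=A(a)+A^*(v)-av=\int_0^a(\alpha-v)^++\int_a^1(v-\alpha)^+,$$

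$$\operatorname{gap}_\alpha(x,p)=\sum_j\Delta_j\,g_\alpha(x_j,p_j)+\big(\langle x,p\rangle-h(p)\big).$$

All terms are nonnegative, and $g_\alpha$ vanishes on the graph of $\alpha$ with its jumps filled in. As a function of $x$, the gap differs from $C_\alpha$ by a constant. So a gap of zero implies that $x$ is optimal.

**Lemma 1.** *(i) For all prices $p$ there are tolls $\tau$ with $\operatorname{err}_\alpha(\tau)\le\operatorname{gap}_\alpha(x,p)$ for every $\alpha$ and every $x\in X$.*

*(ii) For all tolls $\tau$ there are prices $p$ with $\operatorname{gap}_\alpha(x,p)\le\operatorname{err}_\alpha(\tau)$ for every $\alpha$ and every $x$ that is optimal for $\alpha$.*

**Proof.** Let $d_\alpha(p)=L_NA(1)-\sum_j\Delta_jA^*(p_j)$. Then $\operatorname{gap}_\alpha(x,p)=C_\alpha(x)-d_\alpha(p)-h(p)$, so we must compare $D_\alpha(\tau)$ with $d_\alpha(p)+h(p)$.

(i) Give each route of latency $L_j$ the reward $c_j=\sum_{i\le j}\Delta_ip_i$. A decomposition with profile $x$ earns $c_N-\langle x,p\rangle$. By linear programming duality, there is a vector $\tau$ with $\tau\cdot f=c_N-h(p)$ such that the toll of each route is at least its reward. Hence

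$$\Phi_\tau(v)\ge\min_j\,(vL_j+c_j)\ge vL_N+c_N-\sum_j\Delta_j(p_j-v)^+ .$$

Integrating gives $D_\alpha(\tau)\ge d_\alpha(p)+h(p)$.

(ii) The function $\Phi_\tau$ is concave, and its slopes are among the $L_j$. Let $p_j$ be the length of the part of $[0,1]$ on which the slope exceeds $L_j$. Up to an additive constant, $\Phi_\tau(v)=vL_N-\sum_j\Delta_j(p_j-v)^+$ on $[0,1]$. So $D_\alpha(\tau)=d_\alpha(p)+K$, with $K$ independent of $\alpha$.

Take any $y\in X$, and let $\tilde\alpha(a)=\max(\{0\}\cup\{p_j:y_j\le a\})$. Since $y$ and $p$ are nondecreasing, $g_{\tilde\alpha}(y_j,p_j)=0$ for all $j$. The inequality $D_{\tilde\alpha}(\tau)\le C_{\tilde\alpha}(y)$ therefore reads $K\le\langle y,p\rangle$. Thus $K\le h(p)$. □

For regular $\alpha$, the function $C_\alpha$ is differentiable and strictly convex. It has a unique minimizer $x(\alpha)$, which by compactness depends continuously on $\alpha$ in the uniform norm. With $p_j=\alpha(x_j(\alpha))$, the pair $(x(\alpha),p)$ is complementary and has gap zero.

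The *thresholds* of $\alpha$ are the distinct coordinates of $x(\alpha)$ that lie in $(0,1)$. Let $F(\alpha)$ be the smallest face of $X$ containing $x(\alpha)$. The inequalities $0\le x_1\le\dots\le x_N\le1$ hold on $X$, so those that are tight at $x(\alpha)$ are tight throughout $F(\alpha)$. A threshold is *mobile* if its coordinates are not constant on $F(\alpha)$. Define

$$\kappa=\max_{\alpha\text{ regular}}\ \#\{\text{mobile thresholds of }\alpha\}.$$

All other coordinates of $x(\alpha)$ lie in the finite set $Z$ of coordinates of vertices of $X$. Lemma 4 below allows $\kappa$ thresholds to be moved off any finite set, so this definition agrees with the one in the introduction.

**Lemma 2.** *If a regular $\alpha$ has $\beta$ thresholds, then $\dim F(\alpha)\ge\beta-(m-n+1)$.*

**Proof.** A decomposition with profile $x(\alpha)$ uses $\beta+1$ distinct latencies. Choose one used route for each. The routes lie in a space of flows of dimension $m-n+2$. So the signed combinations of the chosen routes with zero load form a space of dimension at least $\beta-(m-n+1)$. Small combinations can be added to the decomposition with either sign, and distinct ones give distinct profiles. □

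## 3. Logarithmically many calls are necessary and sufficient

**Theorem 3.** *Fix an instance with $\kappa\ge1$, and let $\lambda=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$\frac{\kappa\lambda}{360(1+\log\kappa)}-O(1)\ \le\ Q(\varepsilon)\ \le\ 32\kappa\lambda+O(\sqrt\lambda\,\log\lambda).$$

*If $\kappa\ge2m$, then $\kappa\lambda/8-O(1)$ calls are necessary, even for a randomized algorithm that succeeds with probability $2/3$.*

In either case the leading terms of the upper and lower bounds are within a factor $O(\log m)$, with an absolute constant.

### 3.1. Lower bounds

Among the regular valuations with $\kappa$ mobile thresholds, choose $\alpha_0$ so that $F=F(\alpha_0)$ has the largest dimension. Let $x^0=x(\alpha_0)$ and $p^0_j=\alpha_0(x^0_j)$. Let $a_1<\dots<a_\kappa$ be the mobile thresholds. Put $v_i=\alpha_0(a_i)$, and let $w_i$ be the sum of $\Delta_j$ over the indices with $x^0_j=a_i$.

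For $\xi\in\mathbb R^\kappa$, write $x^0+\xi$ for the result of adding $\xi_i$ to each of these coordinates, for every $i$. Define $p^0+\zeta$ in the same way. The directions of $F$ form a subspace $W\subseteq\mathbb R^\kappa$. Let $W^\perp$ be its complement under the inner product $\sum_iw_i\xi_i\zeta_i$.

**Lemma 4.** *For all sufficiently small $\xi\in W$ and $\zeta\in W^\perp$, the pair $(x^0+\xi,\,p^0+\zeta)$ is complementary, and $x^0+\xi=x(\alpha)$ for some regular $\alpha$.*

**Proof.** If a regular $\alpha$ is close to $\alpha_0$, then $x(\alpha)$ is close to $x^0$, and so $F(\alpha)\supseteq F$. Then $\alpha$ also has $\kappa$ mobile thresholds, and $F(\alpha)=F$ by the choice of $\alpha_0$.

Let $(x,p)$ be the given pair. Compose $\alpha_0$ on both sides with piecewise linear maps near the identity to obtain such an $\alpha$ with $\alpha(x_j)=p_j$ for all $j$. The function $\langle\cdot,p\rangle$ is constant on $F$, so $x$ minimizes $C_\alpha$ on $F$. Since $x(\alpha)\in F$, we get $x=x(\alpha)$. □

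Let $\delta=\dim W$. Then $\delta\ge1$, and $\delta\ge\kappa-m$ by Lemma 2. Choose a set $B$ of $\delta$ coordinates that parametrize $W$. For some matrix $M$, the spaces $W$ and $W^\perp$ are given respectively by

$$\xi_i=\sum_{b\in B}M_{ib}\,\xi_b\quad(i\notin B),\qquad\qquad w_b\zeta_b+\sum_{i\notin B}w_iM_{ib}\,\zeta_i=0\quad(b\in B). \tag{2}$$

The matrix $M$ has no zero row, because every $a_i$ is mobile. It has no zero column, because $\sum_iw_i\xi_i=0$ on $W$.

Fix a small $\rho>0$. Given nondecreasing functions $\varphi_i:(-\rho,\rho)\to[-\rho,\rho]$, define a valuation by $\alpha(a_i+u)=v_i+\varphi_i(u)$ in the *window* $|u|<\rho$. Outside the windows, let $\alpha$ be a fixed increasing function through the points $(a_i,v_i)\pm(\rho,\rho)$ and the remaining points $(x^0_j,p^0_j)$.

Call a small pair $(\xi,\zeta)$ satisfying (2) a *solution* if each $(\xi_i,\zeta_i)$ lies on the filled-in graph of $\varphi_i$. By Lemma 4 a solution has gap zero, so $x^0+\xi$ is optimal.

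Lemma 1(ii) turns any tolls into prices. Subtracting $v_i$ from the price at one index belonging to $a_i$ gives an estimate $\hat\zeta_i$ that depends only on the tolls. Suppose that the tolls are $\varepsilon$-optimal, and that $\varphi_i$ has constant slope $\mu>0$ within distance $r$ of $\xi_i$. The integral formula for $g_\alpha$ gives

$$\min\{|\hat\zeta_i-\zeta_i|,\ \mu r\}^2\le2\mu\varepsilon/\Delta. \tag{3}$$

**Lemma 5.** *A randomized algorithm that finds $\varepsilon$-optimal tolls with probability $2/3$ needs $\delta\lambda/4-O(1)$ calls. For every algorithm there is a valuation on which it halts with optimal tolls with probability zero.*

**Proof.** Choose the $\xi_b$, $b\in B$, independently and uniformly from a sufficiently small interval around 0. Let $\varphi_b$ equal $-\rho$ before $\xi_b$, and $\rho$ from there on. For $i\notin B$, let $\varphi_i(u)=u$ and $\zeta_i=\xi_i$. Equations (2) complete this to a solution. By (3), $\varepsilon$-optimal tolls determine each $\xi_i$ with $i\notin B$ to within $O(\sqrt\varepsilon)$.

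Fix $b\in B$. Condition on the algorithm's coins and on the other coordinates in $B$. Column $b$ of $M$ is nonzero, so each output is correct only for $\xi_b$ in an interval of length $O(\sqrt\varepsilon)$. A call in window $b$ has two possible answers, and any other call has one.

Runs with at most $q$ calls in window $b$ therefore have at most $2^q$ outputs. The probability of a successful run of this kind is $O(2^q\sqrt\varepsilon)$, which is at most $1/6$ for some $q=\lambda/2-O(1)$. So the expected number of calls in window $b$ is at least $q/2$. Summing over $b$ proves the first statement.

For $\varepsilon=0$, the finite runs have countably many outputs, and each is correct for at most one $\xi_b$. This proves the second. □

If $\kappa\ge2m$, then $\delta\ge\kappa/2$, and the last statement of Theorem 3 follows. The next lemma handles the case in which many thresholds move with few degrees of freedom.

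**Lemma 6.** $Q(\varepsilon)\ge\dfrac{(\kappa-\delta)\lambda}{180(1+\log\delta)}-O(1)$.

**Proof.** We first extract independent equations from (2), by the sampling argument familiar from unique coverage [5]. For some integer $j\ge0$, at least $(\kappa-\delta)/(1+\log\delta)$ rows of $M$ have support size in $[2^j,2^{j+1})$. Put each column into a set $S$ independently with probability $2^{-j-1}$. Each of these rows then has exactly one nonzero entry in $S$ with probability at least $1/(2e)>1/6$. Fix an $S$ for which at least a sixth of them do.

For $b\in S$, let the *group* $\Gamma_b$ consist of $b$ and those of these rows whose one entry is in column $b$. Remove $b$ from $S$ if it has no such row. The remaining groups are disjoint, each has at least two members, and their total size is at least $(\kappa-\delta)/(6(1+\log\delta))$.

For $b\in B\setminus S$, let $\varphi_b$ jump from $-\rho$ to $\rho$ at 0, and set $\xi_b=0$. For rows in no group, let $\varphi_i=0$. For $i\in\Gamma_b$, with $M_{bb}=1$, we specify $\varphi_i$ near 0 through the function

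$$\theta_i(y)=w_iM_{ib}\,\varphi_i(M_{ib}\,y),$$

and extend it by constants. Each $\theta_i$ will be an increasing bijection of a small fixed interval $[-R_0,R_0]$. We obtain a solution by taking $\xi_b$ to be the root of $\sum_{i\in\Gamma_b}\theta_i$ for each $b\in S$. Indeed, the equations for $b\in B\setminus S$ can be met by small values $\zeta_b$ inside the jumps.

An adversary treats each group separately. Let the group have $k$ members, and put $q=\lfloor k/2\rfloor$. The adversary keeps functions $\theta_i$ consistent with its answers. It also keeps an interval $Y=(y-R,y+R)$ such that $y$ is the root of their sum and each of them has slope 1 on $Y$. Initially each $\theta_i$ is the identity and $Y=(-R_0,R_0)$.

As long as at most $q$ of the calls to the group lie in $Y$, the following *shift* is possible, with either sign. Let $Y'$ be the open interval with center $y\pm R/5$ and radius $R/5$. Choose $k-q$ functions with no call in $Y$. On $Y'$, add to each of them the constant $\mp kR/(5(k-q))$, and interpolate linearly from $Y'$ to the ends of $Y$.

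The constant has size at most $2R/5$, and the ends of $Y$ are at distance at least $3R/5$ from $Y'$. So the functions remain increasing. All past answers remain correct, and the center of $Y'$ is the new root.

Whenever the number of calls in $Y$ reaches $q$, the adversary shifts. The two possible intervals $Y'$ are disjoint, so it can choose one containing at most $q/2$ calls. Thus each shift costs the algorithm at least $q/2\ge k/6$ calls.

When the algorithm stops, both shifts are still possible, using the same $k-q$ functions. Some function is changed by neither, and its values at the two roots differ by $2R/5$. The output must be $\varepsilon$-optimal in both cases, so (3) gives $R=O(\sqrt\varepsilon)$. Hence there were at least $\lambda/(2\log5)-O(1)$ shifts, and at least $k\lambda/30-O(1)$ calls to the group. Now sum over the groups. □

The first inequality of Theorem 3 follows from Lemma 5 if $\delta\ge\kappa/2$, and from Lemma 6 otherwise.

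### 3.2. The upper bound

We may assume that $\alpha$ is regular. To see this, run an algorithm for regular valuations on the strictly increasing function $\alpha'(a)=(1-\eta)\alpha(a)+\eta a$. Any finite set of answers is consistent with regular valuations arbitrarily close to $\alpha'$ in $L^1$. So the bounds on the calls and the error also hold for $\alpha'$, and the error for $\alpha$ is larger by at most $2L_0\eta$.

Write $x^*=x(\alpha)$ and $p^*_j=\alpha(x^*_j)$.

*Intuition.* By (1), an approximate solution cannot be far from $(x^*,p^*)$ at many thresholds at once. So a constant number of calls per threshold, on average, halves the error. To avoid paying for all $N$ coordinates, we guess which of them coincide and which lie in $Z$. A wrong guess must not destroy the progress already made, so we store that progress in a form that does not depend on the guess.

#### 3.2.1. Definitions

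For a closed interval $U$, let $\alpha_U(a)$ be the point of $U$ nearest to $\alpha(a)$. The *box* of an interval $[b,c]$ under a nondecreasing function $\psi$ is $[b,c]\times[\psi(b),\psi(c)]$.

A *bracket of size $\eta$* for index $j$ consists of an interval $U_j\ni p^*_j$ and a partition of $[0,1]$ into at most five intervals whose boxes under $\alpha_{U_j}$ have area at most $\eta$. We always call the oracle at the endpoints of the intervals in a partition.

A *pattern* puts some of the indices $1,\dots,N$ into at most $\kappa$ *classes*, and assigns a point of $Z$ to each remaining index. A pair $(x,p)$ *follows* the pattern if $(x_j,p_j)$ is the same point for all $j$ in a class, and equals $(z,\alpha(z))$ when $j$ is assigned to $z$. A pattern is *correct* if $(x^*,p^*)$ follows it. There are $O(1)$ patterns, and by the definition of $\kappa$ one of them is correct.

#### 3.2.2. Algorithm Refine

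The input is a pattern, brackets of size $\eta$ for all indices, and an integer $T$. Put $\sigma_r=2^{-r}NL\eta$.

*Step 1.* For each class $i$, let $w_i$ be the sum of its $\Delta_j$. Let $\psi_i=\alpha_U$, where $U$ is the smallest interval containing all its $U_j$. Divide $[0,1]$ into *cells* by overlaying the partitions of its brackets. The *weight* $\omega_i(I)$ of an interval $I$ is $w_i$ times the area of its box under $\psi_i$.

A *candidate* is a complementary pair that follows the pattern, together with a cell $J_i$ for each class whose box contains the point $(a_i,v_i)$ of that class. Its *score* is $\sum_i\omega_i(J_i)$. Find a candidate of score at most $\sigma_0$. This is a search over finitely many linear systems, and it needs no calls.

*Step 2.* For $r=0,\dots,T-1$, perform the following round. For an interval $I$, let $d_i(I)$ be the minimum of $w_i(a-a_i)(v-v_i)$ over the points $(a,v)$ of its box. While some class $i$ has a cell $I$ with

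$$\omega_i(I)>\max\{\sigma_r/(4\kappa),\ d_i(I)/4\}, \tag{4}$$

bisect that cell, using one call. Then replace the candidate by one of score at most $\sigma_{r+1}$.

*Step 3.* Build new brackets from the last candidate, as in Lemma 8 below.

The algorithm stops and *fails* if a required candidate does not exist, or if Step 2 would need more than $32\kappa(T+\log4\kappa)$ calls.

#### 3.2.3. Analysis of algorithm Refine

For any pattern, correct or not, a candidate $(x,p)$ of score at most $\sigma$ satisfies

$$\sum_j\Delta_j\big[(x_j-x^*_j)(p_j-p^*_j)\big]^+\le\sigma. \tag{5}$$

Indeed, for $j$ in class $i$ the point $(x^*_j,p^*_j)$ lies on the graph of $\psi_i$. The product in (5) is then nonnegative unless $x^*_j\in J_i$, and in that case it is at least minus the area of the box of $J_i$. For $j$ assigned to a point of $Z$, the product is nonnegative. So the negative terms sum to at least $-\sigma$, and (1) gives (5).

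**Lemma 7.** *Refine does not fail on a correct pattern.*

**Proof.** The intervals $U_j$ of a class share a point, so $U$ is their union. Each increment of $\psi_i$ is therefore at most the sum of the corresponding increments of the $\alpha_{U_j}$, and each initial cell has a box of area at most $N\eta$. Thus all weights are at most $\sigma_0$, and $(x^*,p^*)$ gives a candidate of score at most $\sigma_0$.

Let $(a_i^*,v_i^*)$ be the point of class $i$ in $(x^*,p^*)$. In round $r$, put $E_i=w_i[(a_i-a^*_i)(v_i-v^*_i)]^+$. By (5), $\sum_iE_i\le\sigma_r$. Each half of a cell has at most half its weight, so the bisections end. After that, a cell containing $a^*_i$ has weight at most $\sigma_r/(4\kappa)+E_i/4$. So $(x^*,p^*)$ gives a candidate of score at most $\sigma_r/2$.

It remains to count the bisections. Fix $y=2^{-q}\sigma_0$ with $q\ge1$. The *layer* of class $i$ consists of all intervals of weight in $(y,2y]$ that can arise from its initial cells by repeated bisection. None of them contains another, so their interiors are disjoint. By the Cauchy–Schwarz inequality,

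$$\text{a rectangle of area }H/w_i\text{ contains the boxes of at most }\sqrt{H/y}\text{ members of the layer.} \tag{6}$$

Suppose that a member $I$ is bisected in round $r$. Let $J_i$ be the cell of the candidate with which that round began. Each member lying between $a_i^*$ and $I$ is of one of four kinds.

- It contains $J_i$. There is at most one such member.
- It lies in $J_i$. By (6), there are at most $\sqrt{\omega_i(J_i)/y}$ of these.
- It lies between $a_i^*$ and $J_i$. Its box is in the rectangle spanned by $(a^*_i,v^*_i)$ and $(a_i,v_i)$, so there are at most $\sqrt{E_i/y}$ of these.
- It lies between $J_i$ and $I$. Its box is in the rectangle spanned by $(a_i,v_i)$ and the nearest corner of the box of $I$. That rectangle has area $d_i(I)/w_i$, which is less than $8y/w_i$ by (4). So there are at most two of these.

The total is at most $3+2\sqrt{u_{ir}/y}$, where $u_{ir}=E_i+\omega_i(J_i)$. Note that $\sum_iu_{ir}\le2\sigma_r$.

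By (4), members of the layer are bisected only in rounds with $\sigma_r<8\kappa y$. Let $u_i$ be the sum of $u_{ir}$ over those rounds. Then $\sum_iu_i\le32\kappa y$. On each side of $a^*_i$, only the nearest $4+2\sqrt{u_i/y}$ members can ever be bisected, and at most one further member has $a_i^*$ in its interior. Over all classes, the number of bisections in this layer is at most

$$\sum_i\Big(9+4\sqrt{u_i/y}\Big)\le9\kappa+4\sqrt{32}\,\kappa<32\kappa .$$

Finally, (4) permits bisections only in layers with $q<T+\log4\kappa$. □

**Lemma 8.** *For any pattern, a candidate of score at most $\sigma_T$ yields brackets of size $2H$, where $H=\sigma_T/\Delta$. This takes $O(\log\log(4+1/H))$ calls.*

**Proof.** Fix $j$. If $j$ is in class $i$, let $\psi=\psi_i$ and $[b,c]=J_i$. If $j$ is assigned to $z$, let $\psi=\alpha$ and $b=c=z$. Extend $\psi$ by constants outside $[0,1]$. The box of $[b,c]$ has area at most $H$, and $p_j^*=\psi(x_j^*)$.

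Find the largest $u\in\{1,\frac12,\frac14,\dots\}$ with $u\,(\psi(c+u)-\psi(c))\le H$. The condition is monotone in $u$ and holds for $u\le H$, so binary search on the exponent takes the stated number of calls. Put

$$v^+=\min\{\psi(c+2u),\ \psi(c)+H/u\}.$$

We claim that $p^*_j\le v^+$. This is clear if $x^*_j\le c+u$. Otherwise $u<1$, and (5) gives $(x_j^*-c)(p^*_j-\psi(c))\le H$. Hence $p_j^*\le\psi(c)+H/u$, and $x_j^*<c+2u$ by the maximality of $u$. The claim follows.

Define $u'$ and $v^-$ symmetrically to the left of $b$, and let $U_j=[v^-,v^+]$. Cut $[0,1]$ at those of the points $b-2u'$, $b$, $c$, $c+2u$ that lie in it. The function $\alpha_{U_j}$ is constant on the two outer pieces, and its boxes on the other three have area at most $2H$. □

**Lemma 9.** *Brackets of size $\eta$ determine $L\eta$-optimal tolls.*

**Proof.** Let $\psi_j=\alpha_{U_j}$, and let $\hat\psi_j$ be its linear interpolation on the partition of the bracket. Let $\hat x$ minimize $\sum_j\Delta_j\int_0^{x_j}\hat\psi_j$ on $X$, and put $p_j=\hat\psi_j(\hat x_j)$. The pair $(\hat x,p)$ is complementary. Each point $(\hat x_j,p_j)$ lies in a box of area at most $\eta$, so $g_{\psi_j}(\hat x_j,p_j)\le\eta$.

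Define $\operatorname{gap}_\psi$ like $\operatorname{gap}_\alpha$, but with $\psi_j$ in term $j$. Both $p_j$ and $p^*_j$ lie in $U_j$, so the integral formula gives $g_\alpha(x^*_j,p_j)=g_{\psi_j}(x^*_j,p_j)$. Moreover, $\psi_j(x^*_j)=p^*_j$ and $(x^*,p^*)$ is complementary. So $x^*$ minimizes the convex function $\operatorname{gap}_\psi(\cdot,p)$ on $X$. Therefore

$$\operatorname{gap}_\alpha(x^*,p)=\operatorname{gap}_\psi(x^*,p)\le\operatorname{gap}_\psi(\hat x,p)\le L\eta .$$

Now apply Lemma 1(i). □

**Proof of the upper bound in Theorem 3.** Call the oracle on $Z$, and start with the trivial brackets of size 1. Let $T=\lceil\sqrt\lambda\rceil$. Repeatedly run Refine with any pattern that has not yet failed, keeping the old brackets after a failure. Stop when the size is at most $\varepsilon/L$, and apply Lemma 9.

There are $O(1)$ failures, and by Lemma 7 some pattern always remains. By Lemma 8, each success divides the size by $2^{T-O(1)}$. So there are $\sqrt\lambda+O(1)$ runs, and each makes at most $32\kappa T+O(\log\lambda)$ calls. □

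### 3.3. The worst case

Suppose that the edge lengths of an acyclic graph with $m$ edges are affine functions of a parameter. The $s$–$t$ distance then has at most $m^{O(\log m)}$ breakpoints [14], and there are examples with $m^{\Omega(\log m)}$ breakpoints [3,18].

**Corollary 10.** *The maximum of $\kappa$ over instances with at most $m$ edges is $m^{\Theta(\log m)}$. The same holds for the maximum of $\limsup_{\varepsilon\to0}Q(\varepsilon)/\log(1/\varepsilon)$.*

**Proof.** Let $\tau$ be optimal for a regular $\alpha$. The users between two consecutive thresholds have an interval of valuations, on which their latency is the slope of $\Phi_\tau$. So each threshold gives a different breakpoint of $\Phi_\tau$.

Conversely, take an example with $\beta=m^{\Omega(\log m)}$ breakpoints. Rescale the parameter $v$ so that they all lie in $(0,1)$, and write the lengths as $v\,l_e+\tau_e$. Make $l$ and $\tau$ nonnegative by the shift described in Section 2. Send user $a$ along a shortest route for $v=a$, and let $f$ be the resulting flow. Then $\tau$ is optimal for $\alpha(a)=a$, and this valuation has $\beta$ thresholds. Lemma 2 gives $\kappa\ge\dim F(\alpha)\ge\beta-m$.

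The second statement follows from Theorem 3, and from Theorem 11 below when $\kappa=0$. □

**Remarks.** 1. The reduction at the start of Section 3.2 shows that the deterministic lower bounds in Theorem 3 also hold when $\alpha$ is promised to be regular.

2. Every instance arises from a system optimal flow. Let $\pi_e=K(j-i)\ge l_e$ for $e=(i,j)$, and give $e$ the latency function $y\mapsto[\,l_e+(\pi_e-l_e)(y-f_e)/f_e\,]^+$. The total latency is convex and has $\pi$ as a subgradient at $f$. All routes have the same $\pi$-length, so $f$ is a minimizer.

## 4. Computing exact tolls

### 4.1. A dichotomy for instances

Call an instance *rigid* if there is one assignment that, for every valuation, is a Nash flow under suitable tolls.

**Theorem 11.** *For any instance, the following are equivalent.*

1. *$\kappa=0$.*
2. *One profile is optimal for every valuation.*
3. *The instance is rigid.*
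4. *Optimal tolls can be found with at most $m-n+1$ calls, at points fixed in advance.*
5. *Some algorithm finds optimal tolls for every valuation after finitely many calls.*

*For rational $f$ and $l$, these conditions can be tested in polynomial time.*

**Proof.** Suppose that $\kappa=0$. Then $x(\alpha)$ is a vertex of $X$ for every regular $\alpha$. The regular valuations form a convex set and $x(\cdot)$ is continuous, so $x(\alpha)$ is a single vertex $x^\circ$. By Lemma 2, it has at most $m-n+1$ distinct coordinates in $(0,1)$. Call the oracle at these points.

For any valuation $\alpha$, put $p_j=\alpha(x_j^\circ)$ if $0<x^\circ_j<1$, and $p_j=x^\circ_j$ otherwise. This $p$ is a limit of vectors $(\alpha'(x^\circ_j))_j$ with $\alpha'$ regular, so $(x^\circ,p)$ is complementary. Also $g_\alpha(x^\circ_j,p_j)=0$ for all $j$. Thus the gap is zero, $x^\circ$ is optimal, and Lemma 1(i) gives optimal tolls. Any fixed sorted assignment with profile $x^\circ$ has no regret under them. So condition 1 implies all the others.

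Condition 3 implies 2, since an assignment without regret minimizes $\int\alpha\,l(\gamma)$. Condition 4 implies 5. If $\kappa>0$, then 2 fails by Lemma 4, and 5 fails by Lemma 5. This proves the equivalence.

For the test, let $c(u)$ be the least total latency $l\cdot y$ of a flow $y$ of value $u$ with $0\le y\le f$. Since $f-y$ is also a flow, $c(u)=\min_XC_\alpha$ when $\alpha$ is the indicator of $(1-u,1]$. Every valuation is almost everywhere a mixture of such indicators, and $C_\alpha$ is linear in $\alpha$. So condition 2 says that in some decomposition, the fastest $u$ units have total latency $c(u)$ for all $u$. In that case $c$ has at most $m-n+1$ breakpoints in $(0,1)$.

Compute the breakpoints of $c$ from left to right by linear programming, and reject if there are more than $m-n+1$. Otherwise list them with the endpoints as $0=u_0<\dots<u_k=1$. Test by one more linear program whether there are flows

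$$0=y^0\le y^1\le\dots\le y^k=f$$

such that $y^i$ has value $u_i$ and total latency $c(u_i)$. This is necessary for condition 2.

If the flows exist, decompose their successive differences into routes. The total latency of the fastest $u$ units is convex in $u$, is at least $c(u)$, and equals $c$ at each $u_i$. Since $c$ is linear between these points, the two functions coincide. □

### 4.2. Graphs on which every instance is rigid

An edge is *idle* if it is the only edge entering, or the only edge leaving, some node other than $s$ and $t$. A *minor* of $G$ is obtained by keeping a union of routes and then contracting idle edges one at a time. Let $G_0$ be the graph of Fleischer's example [11, Fig. 2]. It has nodes $s,u,v,t$, two edges $(s,u)$, two edges $(v,t)$, and the edges $(s,v)$, $(u,v)$, $(u,t)$.

**Theorem 12.** *Let $G$ be acyclic, with every edge on a route. The following are equivalent.*

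1. *Every unit flow on $G$, with any nonnegative latencies, gives a rigid instance.*
2. *$G_0$ is not a minor of $G$.*
3. *Contracting idle edges until none remains makes $G$ series parallel.*

**Proof.** Contracting an idle edge gives a bijection between routes, and between decompositions. The latency of the contracted edge can be moved to the edges on the other side of the node that makes it idle. So instances pass in both directions with the same polytope $X$. Instances on series parallel graphs are rigid [11, Section 4.1], and hence 3 implies 1.

To see that 1 implies 2, put flow $1/3$ on each edge of $G_0$. Give each parallel pair the latencies 0 and 3, give $(u,v)$ latency 0, and give the other two edges latency 1. Then $c(1/3)=0$, and this is attained only by saturating the route of latency 0. The two routes that then remain have latency 4. But two disjoint routes of latency 1 show that $c(2/3)\le2/3$. So the instance is not rigid.

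Finally, suppose that the contracted graph is not series parallel. An acyclic two-terminal graph that is not series parallel contains a subdivided Wheatstone bridge [8,19]. So there are inner nodes $u,v$, a $u$–$v$ path $P$, an $s$–$v$ path $P_1$, and a $u$–$t$ path $P_2$, such that $P_1$ and $P_2$ are node-disjoint and meet $P$ only at $v$ and $u$ respectively.

Let $V_s$ consist of the proper ancestors of $u$ and the nodes of $P_1-v$. Let $V_t$ consist of the proper descendants of $v$ and the nodes of $P_2-u$. By acyclicity, $V_s$, $V_t$ and $P$ are disjoint. Keep the following edges:

- a spanning out-tree of $V_s$ from $s$, and a spanning in-tree of $V_t$ to $t$;
- the path $P$, the last edge of $P_1$, and the first edge of $P_2$;
- two edges entering $u$ and two edges leaving $v$, which exist because no edge is idle.

Discard the edges that now lie on no route. Contracting the trees and all but one edge of $P$ gives $G_0$. So 2 implies 3. □

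The same excluded minor occurs in the study of decompositions into few paths, where Grigorjew et al. [13] show that it characterizes the *width-stable* graphs of Cáceres et al. [9]. Contraction of idle edges is also a standard operation on flow polytopes; see [10]. The class strictly contains the series parallel graphs, since it includes the Wheatstone bridge.

## 5. Conclusions

For a single commodity and an acyclic target flow, exact tolls can be computed from finitely many calls precisely when the routes can be fixed before the first call. Otherwise each bit of accuracy costs about $\kappa$ calls in the limit.

Three questions remain. When $\kappa<2m$, our deterministic bounds differ by a factor $O(\log\kappa)$, and we do not know whether it can be removed. In that range we also do not know how much randomization helps. Finally, our lower order terms depend on the instance and may be large, so the best number of calls at moderate accuracy is open.
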